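# A Tight Factor of Two for the Cost of Rolling Inventory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Rolling Inventory Problem of Muriel and Ruiz-Benitez, single-product inbound trailers may wait in a yard and leave as outbound shipments, so that part of their load is never handled. We determine how well the total handling, moving and holding cost can be approximated in polynomial time. Every strategy can be replaced, at no more than twice the cost, by one that never preloads a shipment and parks at most one partly unloaded trailer of each product at a time. The best such strategy is found by dynamic programming, and every factor below two is NP-hard to attain.

The factor two is retained, in expectation, when planning in randomly shifted windows whose length is at least the ratio of handling cost to holding cost. Given one spare truckload of each product, a strategy that parks only full trailers saves a fraction $s^2$ of the handling bill whenever the optimum saves a fraction $s$. This bound is tight. Finally, suppose there is no initial stock other than this spare and that parked trailers may be unloaded later. We then give a randomized rule that needs no advance information. Its competitive ratio depends only on the unit costs, and is two, which is optimal, when moving and holding are free.

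## 1 Introduction

Goods that pass through a warehouse are normally unloaded, stored, retrieved and loaded again. Muriel and Ruiz-Benitez (2003) observed that some of this work can be avoided. If a trailer brings in a product that a later shipment needs, that part of the load can stay on board while the trailer waits in the yard. They called this *rolling inventory*. Its economics are governed by three parameters:

$c_h$ = cost of passing one truckload through the warehouse.

$c_t$ = cost of one trailer move between the yard and the dock.

$h_y$ = cost of keeping one trailer in the yard for one period.

A trailer can be parked untouched (*Full-Truckload*), parked with the whole outbound load already on it (*Ready-To-Go*), or parked partly unloaded (*Partial-Truckload*). Muriel and Ruiz-Benitez proved that these three policies suffice. They showed that the first policy alone gives a network flow problem, and they solved the general problem by integer programming. They left open whether polynomial-time algorithms can replace integer programming, and what can be done when the schedule is revealed over time.

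We address both questions, measuring a strategy by its total cost. This is the cost of unloading every arriving truck, minus the savings. Our main result is the following.

> *The minimum total cost can be approximated within a factor of two in polynomial time. Unless P = NP, it cannot be approximated within any smaller constant factor.*

The algorithm needs no assumption on the stock levels, the unit costs or the number of products. We also obtain three companion results.

1. With one spare truckload of each product, the Full-Truckload policy alone saves a fraction $s^2$ of the cost of unloading everything, where $s$ is the fraction saved by the optimum without the spare. No fixed spare stock improves this in the worst case.

2. Both guarantees hold in expectation when planning in randomly shifted windows of at least $c_h/h_y$ periods. This covers every stochastic model in which the schedule does not depend on our decisions and each window is known when it begins.

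3. Suppose that the only initial stock is one spare truckload of each product, and that a parked trailer may be brought back and unloaded. Then a randomized rule with no advance information is $(4+3c_t/c_h)$-competitive. When $c_t=h_y=0$ its ratio is two, which is optimal.

A factor of two in cost is informative only when the optimum saves more than half of the bill. Below that level, the useful guarantees are the $s^2$ bounds. Cost is nevertheless the natural measure for the general problem, because the savings cannot be approximated within any constant factor unless P = NP (Observation 4.3).

To our knowledge, no hardness result or approximation guarantee has been published for this problem. Research on cross-docking has mostly concerned the sequencing of trucks at doors; see Boysen, Fliedner and Scholl (2010) and Sadykov (2012). The rounding of Shmoys and Tardos (1993) for generalized assignment exceeds capacities and allows one resource per agent. Here a parked trailer can tie up many products over many periods. Bar-Noy et al. (2001) approximate the cost of rejected intervals on a line, but their intervals are fixed, whereas ours result from a matching.

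Several of our tools are borrowed. The hardness proof starts from a theorem of Dinur, Guruswami, Khot and Regev (2005), and encodes independent sets by packing constraints, as in Chekuri and Khanna (2004). The $s^2$ bound adapts the argument of Marcus and Ree (1959), who used a doubly stochastic matrix as a fractional assignment for itself. It also parallels the nearest-neighbor bound of Cover and Hart (1967). Shifted windows come from Hochbaum and Maass (1985). Our online rule combines systematic sampling (Madow (1949); see Naor, Srinivasan and Wajc (2023) for online rounding of this kind) with last-in-first-out layering, as used for idle servers by Lu, Chen and Andrew (2013).

Section 2 proves the structural theorem behind the algorithm. Section 3 treats the Full-Truckload policy. Section 4 contains the algorithm and the matching hardness result for the general case. Section 5 considers schedules that are revealed over time.

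## 2 Structure of Near-Optimal Policies

Quantities are measured in truckloads and money in units of $c_h$. We write $c=c_t/c_h$ and $h=h_y/c_h$. There are $T$ periods and $N$ outgoing shipments, with the following data:

$A_{pt}$ = number of full trailers of product $p$ that arrive in period $t$.

$F_{op}$ = amount of product $p$ in shipment $o$, where $\sum_p F_{op}\le 1$.

$I_{pt}$ = stock of $p$, in the warehouse and yard together, at the end of period $t$.

The stock $I_{pt}$ is the initial stock $I_{p0}$ plus arrivals minus demand. It does not depend on our decisions, and we assume that it is nonnegative. Let $V=\sum_{p,t}A_{pt}\ge1$.

A *pairing* $j$ assigns a trailer of product $p$, arriving in period $a_j$, to a shipment $o$ that leaves in period $b_j\ge a_j$ and has $F_j:=F_{op}>0$. An amount $z_j$ of the load is never unloaded. At the end of each period $t$ with $a_j\le t<b_j$, the trailer is in the yard and has a *claim* on the stock.

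| Policy | $z_j$ | Moves $m_j$ | Claim |
|---|---|---|---|
| Direct ($a_j=b_j$) | $F_j$ | 0 | none |
| Full-Truckload | $F_j$ | 1, or 0 if $F_j=1$ | 1 of $p$ |
| Ready-To-Go | $F_j$ | 1, or 0 if $F_j=1$ | $F_{oq}$ of every product $q$ |
| Partial-Truckload | any value in $(0,F_j]$ | 2 | $z_j$ of $p$ |

A *feasible strategy* is a set of pairings that uses each trailer and each shipment at most once, and whose claims on $p$ in period $t$ total at most $I_{pt}$. An unpaired trailer has handling cost 1. A paired trailer costs

$$(1-z_j)+c\,m_j+h(b_j-a_j),$$

the three terms being its handling, moving and holding costs. Its *savings* $\sigma_j$ are one minus this cost. This is Problem RI of Muriel and Ruiz-Benitez, with total cost equal to $V$ minus total savings. We denote the minimum cost by $\mathrm{OPT}$, and put $s=1-\mathrm{OPT}/V$.

The *principal product* of a shipment is the one with the largest share, ties being broken by index. We call a Partial-Truckload trailer *open*. A strategy is *simple* if

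- it pairs shipments only with trailers of their principal product,
- it never uses Ready-To-Go, and
- it has at most one open trailer of each product in the yard at any time.

**Theorem 2.1** *Consider a feasible strategy with handling, moving and holding costs $H$, $M$ and $Q$. There is a feasible simple strategy of cost at most $2H+2M+Q$ that never has more trailers in the yard than the given one.*

**Proof.** *Step 1: reduction to busy periods.* Delete every pairing with $z_j\le 1/2$. Its trailer now costs $1\le 2(1-z_j)$. Each remaining pairing has $F_j>1/2$, so it uses the principal product. Keep the direct pairings unchanged.

Fix a product $p$ and consider its other remaining pairings. Let $g_j$ be one minus the claim of $j$ on $p$, and call $j$ *short* if $g_j>0$. Then $0\le g_j<1/2$ and $g_j\le 1-z_j$. Moreover, every short pairing makes at least one move.

Let $Y_t$ be the number of these pairings in the yard at the end of period $t$, and let $G_t$ be the sum of their $g_j$. Feasibility gives

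$$Y_t-G_t\le I_{pt}.$$

A *busy period* is a maximal interval of periods on which $Y_t\ge1$. The stay of each pairing lies within one busy period. We shall rearrange the trailers and shipments of each busy period, without Ready-To-Go, so that:

(a) at most $Y_t$ trailers are in the yard, and they claim at most $Y_t-G_t$;

(b) at most one of them is open at any time;

(c) the cost rises by at most $\sum_j g_j+c\cdot|\{j: j\text{ short}\}|$.

The increase in (c) is at most the handling and moving cost of the pairings concerned. Together with the bound for the deleted pairings, this proves the theorem. From now on we fix one busy period and count only its pairings in $Y_t$ and $G_t$.

*Step 2: at most one short pairing.* In this case, run the short pairing, if there is one, as Partial-Truckload with the same $z_j$. Run all others as Full-Truckload. The claims on $p$ are unchanged. The cost rises by at most $c$, and only if there is a short pairing. Thus (a)–(c) hold.

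In the remaining steps there are at least two short pairings.

*Step 3: layers.* For $\ell=1,2,\dots$, a *layer of level $\ell$* is a maximal interval $[a,b)$ of periods on which $Y_t\ge\ell$. Any two layers are nested or disjoint.

Discard the old matching between trailers and shipments. In each period $t$, pair as many as possible of the arriving trailers directly with departing shipments. This leaves $(Y_t-Y_{t-1})^+$ trailers, one for each layer with $a=t$. It also leaves $(Y_{t-1}-Y_t)^+$ shipments, one for each layer with $b=t$. In this way every layer receives one trailer and one shipment.

If every layer were run as a Full-Truckload pairing, the cost would be at most

$$C_0=\sum_j\bigl(1-F_j+c\,\mathbf 1[F_j<1]\bigr)+h\sum_tY_t ,$$

which does not exceed the old cost. Doing so may be infeasible, so we lighten some layers. Put

$$G_t^\ell=\min\{1,(G_t-\ell+1)^+\},$$

and for a layer $\lambda$ of level $\ell$ put $u_\lambda=\max_{t\in\lambda}G_t^\ell$. Let $F$ be the share of $p$ in the shipment of $\lambda$.

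- If $u_\lambda=0$, use Full-Truckload.
- If $0<u_\lambda<1$, use Partial-Truckload with $z=\min\{F,1-u_\lambda\}$, and call the layer *open*.
- If $u_\lambda=1$, leave the trailer and the shipment unpaired.

*Step 4: properties (a) and (b).* Layer $\lambda$ claims at most $1-u_\lambda$. Period $t$ lies in exactly one layer of each level $1,\dots,Y_t$. Since $G_t\le Y_t$, the total claim is at most

$$\sum_{\ell=1}^{Y_t}(1-G_t^\ell)=Y_t-G_t .$$

This proves (a).

If a layer of level $\ell$ is open, then $G_t<\ell$ throughout it. Every layer $\lambda$ of higher level inside it therefore has $u_\lambda=0$. Hence open layers are pairwise disjoint, which proves (b).

*Step 5: property (c).* An open layer has handling cost $\max\{1-F,u_\lambda\}\le 1-F+u_\lambda$. An unpaired trailer costs $1=u_\lambda$. The new cost is therefore at most

$$C_0+\sum_\lambda u_\lambda+2c\cdot|\{\text{open layers}\}|. \tag{1}$$

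Let $\lambda=[a,b)$ have level $\ell$. Then $Y_{a-1}\le\ell-1$, so $G^\ell_{a-1}=0$. It follows that

$$u_\lambda\le\sum_{t\in\lambda}(G^\ell_t-G^\ell_{t-1})^+ .$$

The quantities $G_t^\ell$ are nondecreasing functions of $G_t$, and their sum over $\ell$ is $G_t$. Consequently,

$$\sum_\lambda u_\lambda\le\sum_t\sum_\ell(G^\ell_t-G^\ell_{t-1})^+=\sum_t(G_t-G_{t-1})^+\le\sum_jg_j. \tag{2}$$

Next we show that every open layer $[a,b)$ contains the arrival periods of at least two short pairings. If its level is 1, it is the whole busy period, and this holds by assumption. If its level is $\ell\ge2$, then

$$G_{a-1}\le Y_{a-1}/2\le(\ell-1)/2,$$

whereas $G_t>\ell-1$ for some $t\in[a,b)$. The pairings that arrive in $[a,b)$ thus have $\sum g_j>1/2$. Each $g_j$ is below $1/2$, so at least two of them are short.

Since open layers are disjoint, their number is at most half the number of short pairings. With (1) and (2), this gives (c). ∎

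As an illustration, take $c_h=500$, $c_t=50$ and $h_y=25$. Suppose that three Ready-To-Go trailers, each with $F_j=0.6$, wait for one period, and that the stock of their product is $1.8$. They cost 825 in total. Here $Y=3$ and $G=1.2$, so the three layers have $u=1$, $0.2$ and $0$. The construction unloads the first trailer, parks the second with $0.6$ on board, and parks the third full. The new cost is 1100, and no other product is tied up.

## 3 Full-Truckload Case

A *Full-Truckload strategy* uses only direct and Full-Truckload pairings. An optimal one solves an integer program with a variable $y$ for each possible pairing. Its constraints are the assignment constraints, and the requirement that at most $\lfloor I_{pt}\rfloor$ trailers of $p$ be in the yard in period $t$. By Theorem 3.1 of Muriel and Ruiz-Benitez (2003), the linear relaxation has an integer optimal solution, which can be computed as a minimum cost flow.

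Such strategies can be arbitrarily bad. Let $c=h=0$, and let one trailer arrive in period 1. Suppose that it must supply a shipment of small size $\eta$ in period 2 and one of size $1-\eta$ in period 3. Then $\mathrm{OPT}=\eta$, but every Full-Truckload strategy costs at least $1-\eta$.

A little stock removes this obstacle. Giving a strategy $B$ *spare truckloads* of each product means replacing $I_{pt}$ by $I_{pt}+B$ in its constraints. The spare is a one-time investment and is not included in the cost. The quantities $\mathrm{OPT}$ and $s$ always refer to the instance without it.

**Theorem 3.1** *With one spare truckload of each product, the best Full-Truckload strategy saves at least $s^2V$. Equivalently, its cost is at most $(1+s)\,\mathrm{OPT}$, which is at most $2\,\mathrm{OPT}$.*

**Proof.** Take an optimal strategy for the general problem. Each of its pairings satisfies $0\le\sigma_j\le z_j\le1$, since a pairing with negative savings could be deleted.

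Give the Full-Truckload or direct version of pairing $j$ the fractional value $y_j=z_j$. The original claim of $j$ on its own product is at least $z_j$. Hence the values $y_j$ of the trailers of $p$ in the yard total at most $I_{pt}<\lfloor I_{pt}+1\rfloor$. The assignment constraints also hold, so $y$ is feasible for the linear relaxation with the spare.

The new version of $j$ saves at least $\sigma_j$. By integrality, some Full-Truckload strategy saves at least

$$\sum_jz_j\sigma_j\ \ge\ \sum_j\sigma_j^2\ \ge\ \frac1V\Bigl(\sum_j\sigma_j\Bigr)^2=s^2V .$$

The last inequality uses the fact that there are at most $V$ pairings. The cost is at most $(1-s^2)V=(1+s)\,\mathrm{OPT}$. ∎

**Observation 3.2** *For every rational $s\in(0,1)$, every $B$ and every $\varepsilon>0$, there is a single-product instance with $c=h=0$ and optimal savings $sV$ in which no Full-Truckload strategy with $B$ spare truckloads saves more than $(s^2+\varepsilon)V$.*

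Let $n$ trailers arrive in period 1. Period 2 has shipments of size $\eta\le s$ that total $(1-s)n$, and period 3 has $n$ shipments of size $s$. Partial-Truckload saves $sn$, which is optimal. At most $sn+B$ full trailers can be held after period 2. A Full-Truckload strategy therefore saves at most $s(sn+B)+\eta n$. Now take $n$ large and $\eta$ small.

## 4 General Case

We now return to the problem with no spare stock.

### 4.1 Dynamic Programming

**Theorem 4.1** *A simple strategy of minimum cost can be computed in polynomial time. Its cost is at most $2\,\mathrm{OPT}$.*

**Proof.** The bound follows from Theorem 2.1. In a simple strategy, each shipment is available to only one product, and each trailer claims only its own product. We can therefore solve the problem separately for each product $p$.

Consider an optimal simple strategy. Increase the load $z$ of each open trailer as far as feasibility permits; this does not increase the cost. Afterwards, either $z=F_{op}$ for its shipment $o$, or $z<1$ and $n+z=I_{pt}$ in some period $t$, where $n$ is the number of Full-Truckload trailers in the yard. Thus $z$ belongs to

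$$\mathcal Z=\{F_{op}:1\le o\le N\}\cup\{I_{pt}-\lfloor I_{pt}\rfloor:1\le t\le T\}.$$

The state at the end of period $t$ is a pair $(n,z)$. Here $n\in\{0,\dots,N\}$ is the number of Full-Truckload trailers, and $z\in\mathcal Z\cup\{0\}$ is the load of the open trailer, with $z=0$ if there is none. The state is allowed if $n+z\le I_{pt}$. The initial and final states are $(0,0)$. Arrival times need not be recorded, because holding costs can be charged period by period.

For a transition from $(n,z)$ to $(n',z')$ in period $t$, enumerate two choices.

- The open trailer may stay, which requires $z'=z>0$. Otherwise the old open trailer, if any, leaves, and an arriving trailer becomes open if $z'>0$.
- Some number $k\le n$ of full trailers leave. Then $n'-n+k$ arriving trailers are parked full.

Discard any choice that needs a negative number of trailers, or more than $A_{pt}$ arrivals. It remains to distribute the shipments of period $t$ whose principal product is $p$.

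- Each departing full trailer must receive a shipment $o$, and earns $F_{op}-c\,\mathbf 1[F_{op}<1]$.
- A departing open trailer must receive a shipment with $F_{op}\ge z$, and earns $z-2c$.
- Each arrival that is not parked may receive a shipment, and then earns $F_{op}$.

This is an assignment problem on at most $N$ shipments. The value of the transition is the best feasible assignment value over all choices, minus $h(n'+\mathbf 1[z'>0])$.

Paths from the initial to the final state describe the simple strategies with open loads in $\mathcal Z$, and their values are the savings. There are $O(N(N+T))$ states per period, and each transition needs $O(N)$ assignment problems. A longest path is therefore found in polynomial time. ∎

### 4.2 Hardness of Approximation

A set of vertices of a hypergraph is *independent* if it contains no edge. We use the following result of Dinur, Guruswami, Khot and Regev (2005, Section 4, in the unweighted form noted in their introduction). For every $\delta>0$ there is a $k$ for which it is NP-hard to distinguish between the following two cases, given a $k$-uniform hypergraph on $n$ vertices.

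**Yes:** some independent set has at least $(1-\delta)n$ vertices.

**No:** every independent set has at most $\delta n$ vertices.

**Theorem 4.2** *Fix $0<c<1/2$ and $\varepsilon>0$. It is NP-hard to approximate $\mathrm{OPT}$ within a factor of $2-\varepsilon$, even if $T=2$, there is no initial stock, and every shipment is a full truckload. This holds for $h=0$, and also for every fixed $h>0$ that is small enough in terms of $c$ and $\varepsilon$.*

**Proof.** Let $0<\delta\le1-2c$ and $h\le\delta c$. Take a hypergraph as above, with $m\ge1$ edges and vertex degrees $d_v$. Put

$$\gamma=1/\lceil 2k^2m/(\delta c)\rceil .$$

Create one product for each vertex and one for each edge. A trailer of each vertex product arrives in period 1. A trailer of each edge product arrives in each of the two periods. The shipments are as follows.

- In period 1, each edge $e$ has a shipment containing $1-k(k-1)\gamma$ of product $e$ and $(k-1)\gamma$ of each $v\in e$.
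- In period 2, each edge $e$ has a shipment containing $1-k\gamma$ of product $e$ and $\gamma$ of each $v\in e$.
- In period 2, each vertex $v$ has a shipment $o_v$ containing $1-k\gamma d_v$ of product $v$ and $k\gamma$ of each edge that contains $v$.

Every shipment is a full truckload, and all stocks are zero after period 2. After period 1 they are

$$I_{v1}=1-(k-1)\gamma d_v,\qquad I_{e1}=(k-1)\,k\gamma .$$

Suppose that $X$ is independent and $|X|\ge(1-\delta)n$. Pair each edge trailer directly with the shipment of that edge in its period. Pair the trailer of $v$ with $o_v$. Use Ready-To-Go if $v\in X$, and otherwise use Partial-Truckload with $z=1-k\gamma d_v$.

The claim on $v$ is $1-k\gamma d_v\le I_{v1}$. The claim on $e$ is $k\gamma|X\cap e|\le I_{e1}$. The strategy is therefore feasible. It pays $2k^2\gamma m\le\delta c$ for handling, at most $(1+\delta)cn$ for moves, and $hn$ for holding. Hence

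$$\mathrm{OPT}\le(1+3\delta)cn .$$

Conversely, take any feasible strategy, and let $X$ be the set of vertices whose trailers cost less than $2c$. Consider $v\in X$ with $d_v>0$.

Leaving its trailer unpaired, or pairing it with an edge shipment, costs at least $1-k\gamma\ge2c$. So the trailer is paired with $o_v$. Partial-Truckload costs at least $2c$, and Full-Truckload is infeasible because $I_{v1}<1$. The pairing must therefore be Ready-To-Go.

If $X$ contained an edge $e$, the claim on $e$ would be at least $k\cdot k\gamma>I_{e1}$. Thus $X$ is independent, and in the No case

$$\mathrm{OPT}\ge2(1-\delta)cn .$$

For small $\delta$, the ratio $2(1-\delta)/(1+3\delta)$ exceeds $2-\varepsilon$. ∎

Theorems 4.1 and 4.2 together give the main result. A variant of the construction explains our choice of objective.

**Observation 4.3** *It is NP-hard to approximate the maximum savings within any constant factor.*

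Use the same schedule with $c=1/2$, $h=0$ and any small $\delta$, and split each edge shipment into $1/\gamma$ equal shipments. In the Yes case, the Ready-To-Go pairings alone save at least $(1-\delta)n/2-\delta$. In any strategy, a trailer can save more than $k\gamma$ only if it belongs to a vertex $v$ that is isolated or is paired with $o_v$ by Ready-To-Go. These vertices form an independent set. In the No case the savings are therefore at most $\delta n+k\gamma(n+2m)\le3\delta n$.

## 5 Schedules Revealed over Time

In this section the schedule is arbitrary, but does not depend on our decisions or random choices. The benchmark $\mathrm{OPT}$ still knows all of it. The upper bounds hold for each schedule separately, so they also hold in expectation when the schedule is random.

### 5.1 Planning Windows

Divide time into consecutive windows of $L$ periods, with an offset chosen uniformly from $\{0,\dots,L-1\}$. When a window begins, we learn its schedule and plan it alone, starting and ending with an empty yard.

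**Theorem 5.1** *Let $h>0$.*

*(i) Applying Theorem 4.1 to each window gives expected cost at most $\max\{2,\,1+1/(hL)\}\,\mathrm{OPT}$. In particular, the factor is two when $L\ge c_h/h_y$.*

*(ii) If $L\ge c_h/h_y$ and one spare truckload of each product is available, using the best Full-Truckload strategy in each window gives expected savings at least $s^2V$.*

**Proof.** A pairing with waiting time $w_j=b_j-a_j$ crosses a window boundary with probability at most $w_j/L$.

For (i), apply Theorem 2.1 to an optimal strategy with costs $H$, $M$ and $Q$. The resulting simple strategy has total waiting time at most $Q/h$. Delete its pairings that cross a boundary. Each deletion adds at most 1 to the cost, and what remains is simple and feasible in every window. The expected cost of the algorithm is thus at most

$$2H+2M+Q+Q/(hL).$$

For (ii), take the fractional solution in the proof of Theorem 3.1, and delete the pairings that cross a boundary. What remains is feasible for the linear relaxations of the windows. Its expected value is at least $\sum_j(1-hw_j)z_j\sigma_j$. Since

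$$(1-hw_j)z_j\ge z_j-hw_j\ge\sigma_j,$$

this is at least $\sum_j\sigma_j^2\ge s^2V$. ∎

This window length is within a factor of two of what is necessary. Consider one trailer and one full shipment of its product, $L$ periods apart, with $hL\le1$. Every window strategy costs 1, whereas $\mathrm{OPT}=hL$. A factor of two therefore requires $L\ge c_h/(2h_y)$.

### 5.2 No Advance Information

Suppose now that the arrivals and shipments of a period become known only in that period. A trailer must then be parked before its shipment is known. We allow it to be brought back and unloaded later, at cost $1+c$ in addition to its holding cost. We assume that $I_{p0}=0$ for all $p$, and that one spare truckload of each product is available.

**Marking Rule:** For each product $p$, draw $\theta_p$ uniformly from $(0,1]$ and put *marks* at $\theta_p,\theta_p+1,\theta_p+2,\dots$. View the stock of $p$ as an interval $(0,I]$. In period $t$, proceed as follows.

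1. Raise $I$ by $A_{pt}$. This covers exactly $A_{pt}$ new marks. Attach one to each arriving trailer.

2. Lower $I$ by $F_{op}$ for each shipment $o$ of the period. First process the shipments with principal product $p$ and $F_{op}<1$, in decreasing order of $F_{op}$. Then process the others.

3. Each shipment uncovers at most one mark of $p$. If the trailer of that mark is still present, use it for the shipment when $p$ is the principal product, and unload it otherwise.

4. If $h>0$, unload any remaining trailer that arrived $\lfloor1/h\rfloor$ periods ago. Keep all other trailers full in the yard.

Trailers that remain at the end of the horizon are unloaded. The interval $(0,I_{pt}]$ contains at most $\lfloor I_{pt}\rfloor+1$ marks, so the rule is feasible with the spare.

**Theorem 5.2** *Under the assumptions of this subsection, the expected cost of the Marking Rule is at most $(4+3c)\,\mathrm{OPT}$. If $h=0$, it is at most $(2+2c)\,\mathrm{OPT}$. If $c=h=0$, the expected savings are at least $s^2V$.*

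**Proof.** Fix an optimal strategy.

*Handling and moves.* First omit the time limit in step 4, and ignore holding costs. Let $f_o$ be the share of the principal product in shipment $o$. The shipment uncovers a mark of that product with probability $f_o$, and then saves $f_o$ in handling.

Let $Z$ consist of the shipments with $f_o=1$ and, for each $(p,t)$, the first $A_{pt}$ shipments of the first group in step 2 (or the whole group, if it is smaller). These last shipments can uncover only marks of $p$ that were covered in period $t$. A trailer used for a shipment in $Z$ therefore makes no move, and any other trailer makes at most one. The expected cost is at most

$$(1+c)V-\sum_of_o^2-c\sum_{o\in Z}f_o. \tag{3}$$

Let $J_0$ be the set of optimal pairings that have $F_j>1/2$ and make no move. Those with $F_j=1$ use shipments in $Z$. The others are direct, use the principal product, and number at most $A_{pt}$ for each $(p,t)$. By the order in step 2,

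$$\sum_{o\in Z}f_o\ge\sum_{j\in J_0}F_j .$$

Also $\sum_of_o^2\ge\sum_jF_j^2$. Hence (3) is at most a sum with one term for each trailer, determined by what the optimal strategy does with it.

- An unpaired trailer contributes $1+c$.
- A pairing in $J_0$ contributes $1+c-F_j^2-cF_j\le(2+c)(1-F_j)$.
- A pairing with $F_j\le1/2$ contributes $1+c-F_j^2\le(2+2c)(1-F_j)$.
- Any other pairing makes a move, and contributes $1+c-F_j^2\le2(1-F_j+c)$.

Each term is at most $2+2c$ times the cost of that trailer in the optimal strategy. This proves the claim for $h=0$. If also $c=0$, the expected savings are $\sum_of_o^2\ge\sum_j\sigma_j^2\ge s^2V$.

*Holding and the time limit.* Now let $h>0$. Suppose that the mark of a trailer is uncovered $w$ periods after its arrival, with $w=\infty$ if this never happens. Its holding cost is at most $\min\{hw,1\}$. The time limit affects it only if $hw>1$, and then adds at most $1+c$. The total additional cost is at most

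$$(2+c)\sum_{\text{trailers}}\min\{hw,1\}.$$

It remains to show that the expectation of this sum is at most $\mathrm{OPT}$.

Fix $p$. For $x>0$, consider the maximal intervals $J$ of periods on which $I_{pt}\ge x$. Put $\omega(J)=1$ if $T\in J$, and $\omega(J)=\min\{h|J|,1\}$ otherwise. Since $\theta_p$ is uniform, the expected contribution of product $p$ is

$$\int_0^\infty\sum_J\omega(J)\,dx. \tag{4}$$

Let $K_t$ be the total $z_j$ of the optimal pairings of $p$ that are in the yard at the end of period $t$. Put $U_t=I_{pt}-K_t$. Then $U_t\ge0$, $U_0=0$ and $U_T=I_{pT}$. The demand in period $t$ is at least $\sum_{j:b_j=t}z_j$, so

$$U_t-U_{t-1}\le A_{pt}-\sum_{j:a_j=t}z_j,$$

where the sums are over pairings of $p$. The right side is the optimal strategy's handling cost for the trailers of $p$ that arrive in period $t$.

Consider one interval $J$ at level $x$. If $U_t<x$ throughout $J$, then $T\notin J$, and we use $\omega(J)\le h|J|$. In this case $U_t<x\le I_{pt}$ for every $t\in J$. Otherwise we use $\omega(J)\le1$. In that case $U_{t-1}<x\le U_t$ for some $t\in J$, because $U$ is below $x$ just before $J$ begins. Integrating over $x$ bounds (4) by

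$$h\sum_tK_t+\sum_t(U_t-U_{t-1})^+ .$$

This is at most the holding and handling cost of product $p$ in the optimal strategy. Summing over $p$ completes the proof. ∎

The next result shows that the factor two for $c=h=0$ cannot be improved, even with unlimited computation and partly unloaded trailers.

**Theorem 5.3** *Let $c=h=0$, and fix $B$ and $\varepsilon>0$. No randomized rule with $B$ spare truckloads and no advance information is $(2-\varepsilon)$-competitive. This holds for one product and three periods, even if goods may be removed from parked trailers at any time and the schedule is drawn from a known distribution.*

**Proof.** Let $R\ge2$ and $X$ be integers. For $0\le i\le R$ put $n_i=XR^i$ and $x_i=R^{-i}$, and let $n=n_R$. The schedule is as follows.

- In period 1, $n$ trailers arrive.
- In period 2, there are $XR$ shipments of size $1/R$.
- In period 3, an index $i$ is drawn uniformly from $\{1,\dots,R\}$. There are $n_i$ shipments of size $1-x_i$ and $n-n_i$ shipments of size 1.

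A planner who knows $i$ removes $x_i$ from each of $n_i$ trailers and parks the others full. Thus $\mathrm{OPT}\le X$.

Fix the random choices of an online rule. Let $d_j$ be the part of the original load of trailer $j$ that has been unloaded by the end of period 2, with $d_j=1$ if the trailer has left. Order the trailers so that $d_1\ge\dots\ge d_n$, and put $D=\sum_jd_j$. These quantities do not depend on $i$. Feasibility requires $D\ge X-B$.

Trailer $j$ costs at least $(1-1/R)d_j$. Some set $J$ of $n_i$ trailers is not used for shipments of size 1, and each of these also costs at least $x_i$. Since $n_ix_i=X$, the total cost is at least

$$(1-1/R)\Bigl(D+X-\sum_{j\in J}\min\{x_i,d_j\}\Bigr).$$

By the ordering of the $d_j$,

$$\sum_{j\in J}\min\{x_i,d_j\}\ \le\ n_{i-1}x_i+\sum_{n_{i-1}<j\le n_i}d_j .$$

The first term on the right equals $X/R$. The second has average at most $D/R$ over $i$. The expected cost is therefore at least

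$$(1-1/R)^2(D+X)\ \ge\ (1-1/R)^2(2X-B).$$

Taking $R$ and $X$ large proves the theorem. ∎

## 6 Conclusions

Unless P = NP, two is the best factor within which the cost of rolling inventory can be approximated in polynomial time. It is attained without Ready-To-Go and with at most one open trailer per product. It is also retained, in expectation, on randomly shifted planning windows of at least $c_h/h_y$ periods.

The results give a worst-case reason for the preference for full trucks reported by Muriel and Ruiz-Benitez. With one spare truckload of each product, full trucks alone are within a factor of two of the optimum. When only handling is charged and there is no other initial stock, they achieve this without advance information, and no other way of loading the trailers has a better competitive ratio. The bounds concern the worst case, and do not account for the much smaller gap observed in their case study.

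Two questions remain open. We have not determined the optimal competitive ratio when moving or holding is costly. We also do not know the best polynomial-time factor for strategies that may use both a spare truckload and all three policies.
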